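# Heat kernel priors without Ahlfors regularity: lower bounds and a geometric criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo, Kerkyacharian and Picard showed that a heat kernel Gaussian process with a random time is adaptively minimax, up to a logarithm, on Ahlfors regular spaces. We determine how far this extends among compact connected doubling spaces with Gaussian and Hölder heat kernel bounds. Some law on the time is minimax up to logarithms over all Hölder–Besov balls if and only if the mean $\mathbb L^1$ and $\mathbb L^2$ norms of the process differ by at most logarithmic factors in small time. This holds in white noise and in density estimation with the exponential link. On Grushin tori of step at least three, every law on the time loses a power of $n$, at every regularity. In white noise we also give isospectral Laakso spaces on which every isotropic prior is held to the rate of an arbitrarily large dimension, although the rate of a dimension close to one is attainable.

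**Keywords.** Bayesian nonparametrics · Heat kernel · Lower bounds · Doubling measures

**MSC.** 62G05 · 62G20

## 1 Introduction

Let $(\mathcal M,\rho)$ be a compact metric space carrying a probability measure $\mu$ and a Laplace-type operator $L$. We consider two ways of observing an unknown function $w_0$ on $\mathcal M$.

1. *Gaussian white noise.* The data are $dX^{(n)}=w_0\,d\mu+n^{-1/2}dZ$, and the loss is the $\mathbb L^2(\mu)$ distance.
2. *Density estimation.* The data are $n$ independent points with density $f_0=f_{w_0}$, where $f_w=e^w/\int e^wd\mu$. The loss is the Hellinger distance $h(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$.

Castillo, Kerkyacharian and Picard [5] proposed the prior $W^T$, where $W^t$ is the Gaussian process with covariance $e^{-tL}$ and the time $T$ is random. Their construction and entropy estimates need only a doubling measure. Their posterior rates are proved under the Ahlfors condition $\mu(B(x,r))\asymp r^d$, which they adopt for simplicity. We show that this condition cannot be dropped, and we find the condition that replaces it. The relevant quantity is
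$$\frac{\mathbb E\|W^t\|_1}{(\mathbb E\|W^t\|_2^2)^{1/2}}.$$
Heat kernel priors can be nearly minimax over all the balls of $B^s_{\infty,\infty}$ exactly when this ratio is bounded below by a negative power of $\log(1/t)$ as $t\to0$ (Theorem 3). The weighted interval and ball described in [5] pass this test. The operator $-\partial_x^2-\sin^4(x)\,\partial_y^2$ on the two-dimensional torus fails it. There, for $1/2\le s<1$ and in both models, no choice of the time improves on $n^{-s/(2s+3)}$ by more than logarithms, whereas a wavelet prior attains $n^{-s/(2s+2)}$.

The lower bound in [5] concerns a logarithmic factor in white noise. Related logarithmic effects are studied in [9, 13]. The general lower bound methods of [4, 19] compare prior masses of balls. Our bound for densities (Theorem 2) uses no such comparison. It holds for every sample and every time, and hence for every hierarchical or empirical choice of $T$.

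Polynomial losses for Gaussian priors are known for spatially inhomogeneous and compositional functions [1, 11]. They come from the weakness of linear estimators on those classes. Here the functions are equally smooth everywhere, and the loss comes from the geometry. Frequentist upper bounds in the same framework are given in [6], with adaptation again under the Ahlfors condition. The benchmark that we use balances bias and variance point by point. This is a familiar idea [16, 21], for which we claim no novelty.

Section 2 gives the assumptions and the examples. Section 3 introduces the rates and the auxiliary upper bounds. The main results are stated in Section 4, and the lower bounds are proved in Section 5. The appendices deal with localized functions, a local entropy bound, and the heat kernel of Laakso spaces.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants may depend on the space and on $s$, but never on $n$, the time or the sample. Integrals are taken against $\mu$.

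## 2 The geometric setting

### 2.1 Doubling spaces

Throughout, $\mathcal M$ is compact, connected and not a single point. The volume $V(x,r)=\mu(B(x,r))$ of open balls satisfies $0<V(x,2r)\le2^DV(x,r)$. Put $V_j(x)=V(x,2^{-j})$ for integers $j\ge0$. Then $V_0\asymp1$. By [7, Section 2.1] there is $\beta\in(0,D]$ such that, for $i\le j$,
$$2^{\beta(j-i)}\lesssim\frac{V_i(x)}{V_j(x)}\lesssim2^{D(j-i)},\qquad V_j(x)\lesssim(1+2^j\rho(x,y))^DV_j(y).\tag{1}$$

Let $\Xi_j$ be a maximal $2^{-j}$-separated set. The balls $B(\xi,2^{-j})$, $\xi\in\Xi_j$, cover $\mathcal M$, and the balls of half that radius are disjoint. Together with (1), this lets us compare sums over $\Xi_j$ with integrals. We also have [7, (2.20)]
$$\sum_{\xi\in\Xi_j}(1+2^j\rho(x,\xi))^{-2D-1}\lesssim1.\tag{2}$$

### 2.2 Heat kernel and spectral decomposition

As in [5, 7], $L$ is self-adjoint and nonnegative, and $e^{-tL}$ has a Markov kernel $P_t$. For some $\alpha>0$, all $t\le1$ and all $\rho(y,y')\le\sqrt t$, we assume
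$$P_t(x,y)\lesssim\frac{e^{-c\rho(x,y)^2/t}}{\sqrt{V(x,\sqrt t)V(y,\sqrt t)}},\tag{3}$$
$$|P_t(x,y)-P_t(x,y')|\lesssim\Big(\frac{\rho(y,y')}{\sqrt t}\Big)^\alpha\frac{e^{-c\rho(x,y)^2/t}}{\sqrt{V(x,\sqrt t)V(y,\sqrt t)}}.\tag{4}$$
There is then an orthonormal basis $(e_k)_{k\ge1}$ of continuous eigenfunctions, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. Let $\Sigma_j$ be the span of the $e_k$ with $\lambda_k\le4^j$, and let $Q_j$ be the orthogonal projection onto $\Sigma_j^\perp$. We use three known consequences of these assumptions.

**(F1)** [7, Lemma 3.19; 5, Section 2.2]. For $t\le1$ and $j\ge0$,
$$P_t(x,x)\asymp V(x,\sqrt t)^{-1},\qquad\sum_{\lambda_k\le4^j}e_k(x)^2\asymp V_j(x)^{-1}.$$

**(F2)** [7, Sections 3.1 and 3.5]. Let $\Phi$ be smooth, even and compactly supported. For every $\sigma>0$, the kernel of $\Phi(2^{-j}\sqrt L)$ is bounded by $C_\sigma V_j(x)^{-1}(1+2^j\rho(x,y))^{-\sigma}$. Its increment between $x$ and $x'$, for $\rho(x,x')\le2^{-j}$, obeys the same bound multiplied by $(2^j\rho(x,x'))^\alpha$. Moreover $\operatorname{dist}_\infty(f,\Sigma_j)\le C_m4^{-jm}\|L^mf\|_\infty$ for integers $m\ge1$.

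**(F3)** [15, (2.30)]. There is $c_*$ such that $\langle\cos(t\sqrt L)f_1,f_2\rangle=0$ whenever the supports of $f_1$ and $f_2$ are more than $c_*|t|$ apart.

Since $e^{-\tau\lambda_k/8}e_k(x)^2\le P_{\tau/8}(x,x)$, fact (F1) gives, for $\tau\le1$,
$$\sum_ke^{-\tau\lambda_k/4}\|e_k\|_\infty^2\le\sup_xP_{\tau/8}(x,x)\,\operatorname{Tr}e^{-\tau L/8}\lesssim\tau^{-D}.\tag{5}$$
Note also that $\|e_k\|_\infty\ge1$.

Two numbers describe the space at scale $2^{-j}$:
$$N_j=\int V_j^{-1},\qquad\omega_j=N_j^{-1/2}\int V_j^{-1/2}\in(0,1].$$
The first has the order of $\dim\Sigma_j$, of $\operatorname{Tr}e^{-4^{-j}L}$, and of the number of balls of radius $2^{-j}$ needed to cover $\mathcal M$. By (F1), the second has the order of the ratio in the introduction at $t=4^{-j}$.

### 2.3 Regularity classes and localized functions

For $s>0$, let
$$\mathcal B^s=\{w:\ \|w\|_\infty\le1,\ \operatorname{dist}_\infty(w,\Sigma_j)\le2^{-js}\text{ for all }j\ge0\}.$$
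Up to an equivalent norm, this is the unit ball of the space $B^s_{\infty,\infty}$ of [5]. The next two lemmas are standard constructions, proved in Appendix A.

**Lemma 1.** *There are an integer $j_0$ and continuous functions $\psi_{j\xi}$, for $j\ge j_0$ and $\xi\in\Xi_j$, vanishing outside $B(\xi,2^{-j-1})$, such that*
$$\int\psi_{j\xi}=0,\qquad\|\psi_{j\xi}\|_\infty\le1,\qquad\|Q_{j-j_0}\psi_{j\xi}\|_2^2\gtrsim V_j(\xi).$$
*For each $s>0$ there is $c_s\in(0,1]$ such that*
$$c_s\sum_{j\ge j_0}2^{-js}\sum_{\xi\in\Xi_j}\epsilon_{j\xi}\psi_{j\xi}\in\mathcal B^s\quad\text{whenever all }|\epsilon_{j\xi}|\le1.\tag{6}$$

**Lemma 2.** *For a small constant $\kappa>0$, let $\Lambda_j$ be a maximal $\kappa2^{-j}$-separated set. There are continuous functions $\varphi_{j\xi}$, $\xi\in\Lambda_j$, such that*
$$|\varphi_{j\xi}(x)|\lesssim(1+2^j\rho(x,\xi))^{-3D-1},\qquad g=\sum_{\xi\in\Lambda_j}g(\xi)\varphi_{j\xi}\quad\text{for all }g\in\Sigma_j.$$

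### 2.4 Examples

*Ahlfors, Jacobi and ball cases.* Under the Ahlfors condition, $\omega_j\asymp1$. The weighted interval and ball of [5, Section 2.5] are in general not Ahlfors regular. However, their metric is that of a hemisphere of some dimension $d$, so $N_j\asymp2^{jd}$. Also $V_j\asymp2^{-jd}$ on a fixed interior set. Thus $\omega_j\asymp1$ again.

*Grushin case.* Fix an integer $k\ge2$. On $(\mathbb R/2\pi\mathbb Z)^2$, take the normalized Lebesgue measure, the operator
$$L=-\partial_x^2-\sin^{2k}(x)\,\partial_y^2,$$
and the Carnot–Carathéodory distance of the fields $\partial_x$ and $\sin^k(x)\partial_y$. These fields satisfy Hörmander's condition, so (3) and (4) follow from the kernel and derivative bounds of [14]. The volume formula of [18] gives
$$V((x,y),r)\asymp r^2(|\sin x|+r)^k,\qquad r\le1.\tag{7}$$
Hence $N_j\asymp2^{(k+1)j}$ and $\omega_j\lesssim(j+1)2^{-j/2}$. That a singular set can dominate the eigenvalue count in this way is well known; see [8].

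*Laakso case.* This is a weighted version of the construction in [17]. Weighted measures on such spaces appear in [20], and their diffusions and spectra in [2, 22].

Fix an integer $b\ge2$. For $j\ge1$, let $\mathcal D_j\subset\mathbb T=\mathbb R/\mathbb Z$ be the set of odd multiples of $2^{-j}$. For points $z=(x,a)$ and $z'=(x',a')$ of $\mathbb T\times\{1,\dots,b\}^{\{1,2,\dots\}}$, call a closed arc *admissible* if it contains $x$ and $x'$ and meets $\mathcal D_j$ whenever $a_j\ne a'_j$. The whole circle counts as an arc. Let $\rho(z,z')$ be the least length of an admissible arc, and identify points at distance zero. Thus the digit $a_j$ is forgotten above $\mathcal D_j$.

For a probability vector $p=(p_1,\dots,p_b)$ with positive entries, let $\mu_p=dx\otimes p^{\otimes\infty}$. For a finite set $S$ of levels, let $H_S$ be the tensor product, over $j\in S$, of the spaces of centred functions of $a_j$. Then $\mathbb L^2(\mu_p)=\bigoplus_S\mathbb L^2(\mathbb T)\otimes H_S$. On the summand indexed by $S$, let $L_p$ act as $-\partial_x^2$ with Dirichlet conditions on $\bigcup_{j\in S}\mathcal D_j$. Since $\dim H_S=(b-1)^{|S|}$, the eigenvalues of $L_p$ and their multiplicities do not depend on $p$.

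**Proposition 1.** *Each $(\mathcal M,\rho,\mu_p,L_p)$ satisfies the assumptions of Sections 2.1 and 2.2. Moreover $V_j(x,a)\asymp2^{-j}\pi_j(a)$, where $\pi_j(a)=p_{a_1}\cdots p_{a_j}$.*

The proof is in Appendix C. It follows that $N_j\asymp(2b)^j$ and $\omega_j\asymp(\sum_i\sqrt{p_i/b})^j$. The latter decays exponentially unless $p$ is uniform.

## 3 Priors and rates

### 3.1 Definitions

The heat kernel process is $W^t=\sum_ke^{-t\lambda_k/2}Z_ke_k$, with independent standard normal variables $Z_k$. Its reproducing kernel norm is given by $\|g\|_{\mathbb H_t}^2=\sum_ke^{t\lambda_k}\langle g,e_k\rangle^2$. A *heat kernel prior* on $w$ is the law of $W^T$, for an independent random time $T>0$.

A posterior *contracts at rate* $\varepsilon_n$ if, for some constant $M$, the posterior probability that the loss exceeds $M\varepsilon_n$ tends to zero in probability. In either model, $\varepsilon_n^*$ denotes the square root of the minimax quadratic risk over $w_0\in\mathcal B^s$.

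Put $S_j=\int\min(1,(nV_j)^{-1})$, and define three rates:
$$\bar r_n^2=\min_j\Big(4^{-js}+\frac{N_j}n\Big),\qquad\tilde r_n^2=\min_j\big(4^{-js}+S_j\big),\qquad r_n^2=\int\min_j\Big(4^{-js}+\frac1{nV_j}\Big).$$
The first two use one scale on the whole space. The third lets the scale depend on the point.

Let $j_n$ be the least $j$ with $4^{js}N_j\ge n$. By (1),
$$j_n\asymp\log n,\qquad\bar r_n^2\asymp4^{-sj_n}\asymp N_{j_n}/n,\tag{8}$$
and every large integer is a value of $j_n$.

Clearly $\tilde r_n\le\bar r_n$. The two have the same order if $nV_{j_n}\gtrsim1$ on $\mathcal M$. Indeed, we then have $S_j\gtrsim N_{j_n}/n$ for $j\ge j_n$, while $4^{-js}\ge4^{-sj_n}$ for $j\le j_n$. Since $nV_{j_n}\gtrsim2^{(2s-D)j_n}$, it follows that
$$\tilde r_n\asymp\bar r_n\quad\text{when }s\ge D/2.\tag{9}$$

Upper bounds will follow from the general theorem of [10], in the form of [5, Theorem 2]. Let $\varepsilon_n\le\bar\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$. The posterior contracts at rate $\bar\varepsilon_n$ under two conditions:

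- the Kullback–Leibler neighbourhood of radius $\varepsilon_n$ has prior mass at least $e^{-Cn\varepsilon_n^2}$;
- some set with $\bar\varepsilon_n$-entropy $O(n\bar\varepsilon_n^2)$ has a complement of prior mass at most $e^{-(C+4)n\varepsilon_n^2}$.

In the density model, both conditions can be checked with supremum norm balls for $w$ [24, Lemma 3.1]. For uniformly bounded $w$ and $w'$, a Taylor expansion gives more:
$$h^2(f_w,f_{w'})\asymp\int f_w\log\frac{f_w}{f_{w'}}\asymp\int f_w\log^2\frac{f_w}{f_{w'}}\asymp\operatorname{Var}_\mu(w-w').\tag{10}$$

### 3.2 What a random time achieves

The scheme of [5, 25] works on any of our spaces if one does not optimize the logarithm.

**Proposition 2.** *Let $\mathbb P(T=4^{-i})$ be proportional to $e^{-N_i}$, for $i\ge0$. In both models, for every $s>0$ and $w_0\in\mathcal B^s$, the posterior contracts at rate $\ell_n\bar r_n$, where $\ell_n=(\log n)^{1+D/2}$.*

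*Proof.* Let $i=O(\log n)$ and $t\ge4^{-i}$. Write $W^t=W'+W''$, where $W'$ contains the terms with $\lambda_k\le A4^i\log n$. There are $O(N_i(\log n)^{D/2})$ such terms. For a large constant $A$, (5) gives
$$\sum_ke^{-t\lambda_k/2}\|e_k\|_\infty\le n^A,\qquad\mathbb E\|W''\|_\infty\le n^{-2}.$$
By Gaussian concentration, $\|W'\|_\infty\le n^{A+1}$ and $\|W''\|_\infty\le1/n$, except with probability $2e^{-n}$. These bounds place $W^t$ in a set $\mathcal F_i$ that does not depend on $t$. Its $2/n$-entropy in supremum norm is $O(N_i\ell_n)$.

Now take $i=j=j_n$ and $t=4^{-j}$. Requiring $|Z_k|\le n^{-A-1}$ for each term of $W'$ shows that
$$\mathbb P(\|W^t\|_\infty\le2/n)\ge e^{-CN_j\ell_n}.$$
Some $g\in\Sigma_j$ satisfies $\|g-w_0\|_\infty\le2^{-js}$, and then $\|g\|_{\mathbb H_t}^2\le4e$. By the Cameron–Martin formula, moving the centre of the ball to $g$ costs only a constant factor. Therefore
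$$\mathbb P(\|W^T-w_0\|_\infty\le C\bar r_n)\ge e^{-CN_j\ell_n}.$$

Finally, let $i$ be the least index with $N_i\ge C'N_j\ell_n$, where $C'$ is large. By (1), $i=O(\log n)$, $N_i\asymp N_j\ell_n$ and $\mathbb P(T<4^{-i})\lesssim e^{-N_i}$. Apply the general theorem with the set $\mathcal F_i$, $\varepsilon_n=\ell_n^{1/2}\bar r_n$ and $\bar\varepsilon_n=\ell_n\bar r_n$. ∎

### 3.3 A benchmark

**Proposition 3.** *Fix $s>0$. Let the $U_{j\xi}$ be independent and uniform on $[-R,R]$, with $R=1+2^s$. In both models, the posterior for the prior*
$$\sum_{j\ge0}2^{-js}\sum_{\xi\in\Lambda_j}U_{j\xi}\varphi_{j\xi}$$
*contracts at rate $r_n$ at every $w_0\in\mathcal B^s$. Moreover $\varepsilon_n^*\lesssim r_n$.*

*Proof.* These series are uniformly bounded, because (2) also holds for $\Lambda_j$. Every $w_0\in\mathcal B^s$ is one of them. To see this, take best approximations $g_j\in\Sigma_j$, put $g_{-1}=0$, and apply Lemma 2 to $g_j-g_{j-1}$.

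Put $y_j(x)=n4^{-js}V_j(x)$, and let $J(x)$ be the least $j$ with $y_j(x)\le1$. By (1), $y_{J(x)}(x)\asymp1$. Thus $r_n^2\asymp\int4^{-sJ}$ and $nr_n^2\asymp\int V_J^{-1}\to\infty$.

Cut the range of $U_{j\xi}$ into $\lceil y_j(\xi)^{1/2}\rceil$ equal intervals. This divides the coefficient space into a finite number $M_n$ of equally probable boxes. By Lemma 2, (1) and (2), two series in the same box differ at $x$ by at most
$$C\sum_j\min\big(2^{-js},(nV_j(x))^{-1/2}\big)\lesssim2^{-sJ(x)},$$
since the terms decay geometrically on both sides of $J(x)$. Each box therefore has $\mathbb L^2$ diameter $O(r_n)$. Comparing sums over $\Lambda_j$ with integrals, and using (1) again,
$$\log M_n\lesssim\int\sum_{j\le J(x)+C}\frac{1+|J(x)-j|}{V_j(x)}\,d\mu(x)\lesssim\int V_J^{-1}\asymp nr_n^2.$$
With (10), these are the required prior mass and entropy bounds. The entropy bound also gives $\varepsilon_n^*\lesssim r_n$, by the usual estimators on a net [3]. ∎

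### 3.4 Comparing the rates

**Proposition 4.** *Let $\gamma=\min\big(\frac{2s}{2s+D},\frac\beta{2s+\beta}\big)$. In both models,*
$$\omega_{j_n}\bar r_n\lesssim\varepsilon_n^*\lesssim r_n\lesssim\omega_{j_n}^\gamma\,\bar r_n.$$

*Proof.* Put $j=j_n$ and $\nu=(N_jV_j)^{-1}$. Then $\int\nu=1$ and $\int\nu^{1/2}=\omega_j$. By (8), $(nV_j)^{-1}\asymp4^{-js}\nu$.

For the first inequality, consider the hypercube
$$c_s\sum_{\xi\in\Xi_j}\pm\min\big(2^{-js},(nV_j(\xi))^{-1/2}\big)\psi_{j\xi},$$
which lies in $\mathcal B^s$. Its summands are centred and have disjoint supports. By (10), in both models the squared loss between vertices is comparable to a weighted Hamming distance, and the experiments at adjacent vertices have bounded Kullback–Leibler divergence. Assouad's coordinatewise argument [23, Section 2.7] gives
$$(\varepsilon_n^*)^2\gtrsim\sum_\xi\min\big(4^{-js}V_j(\xi),1/n\big)\asymp4^{-js}\int\min(1,\nu).$$
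By Cauchy–Schwarz, $\omega_j^2\le\int\min(1,\nu)\int\max(1,\nu)\le2\int\min(1,\nu)$. This proves the first inequality.

For the last one, write $r_n^2\asymp\bar r_n^2\int F$, where
$$F=\min_{i\ge0}\big(4^{(j-i)s}+\nu V_j/V_i\big).$$
Where $\nu\le1$, choose $i\ge j$ with $2^{i-j}\asymp\nu^{-1/(2s+D)}$. This gives $F\lesssim\nu^{2s/(2s+D)}$. Where $\nu>1$, choose $i\le j$ with $2^{j-i}\asymp\nu^{1/(2s+\beta)}$. This gives $F\lesssim\nu^{2s/(2s+\beta)}$. If that index would be negative, $i=0$ gives the same bound, because $\nu V_j/V_0\lesssim1$. Hölder's inequality yields $\int\nu^\theta\le\omega_j^{2\min(\theta,1-\theta)}$ for $0<\theta<1$. Hence $\int F\lesssim\omega_j^{2\gamma}$. ∎

## 4 Posterior rates: main results

The assumptions of Sections 2.1 and 2.2 remain in force.

### 4.1 General spaces

For a summable sequence $v_1\ge v_2\ge\dots\ge0$, let $\Pi_v$ be the law of $\sum_k\sqrt{v_k}Z_ke_k$. This family includes $W^t$ with any time and amplitude, and the Matérn processes associated with $L$.

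**Theorem 1 (White noise).** *For every $s>0$ there are $w_0\in\mathcal B^s$ and $c>0$ such that, in probability under $w_0$,*
$$\sup_v\ \Pi_v\big(\|w-w_0\|_2\le c\,\bar r_n\mid X^{(n)}\big)\to0.$$
*The bound is sharp: for $t=2\cdot4^{-j_n}\log n$, the posterior of $W^t$ contracts at rate $\bar r_n$ at every point of $\mathcal B^s$.*

Let $\Pi_t$ denote the law of $W^t$.

**Theorem 2 (Density estimation).** *For every $s>0$ there are $w_0\in\mathcal B^s$ and $a>0$ such that*
$$\sup_{t>0}\ \sup_{x_1,\dots,x_n\in\mathcal M}\ \Pi_t\big(h(f_w,f_{w_0})\le(\log n)^{-a}\tilde r_n\mid x_1,\dots,x_n\big)\to0.$$

A hierarchical posterior is a mixture of the posteriors in these statements. Both bounds therefore hold for every law of $T$, even one that depends on $n$ and on $w_0$. They also hold for any time estimated from the data.

Call a sequence of priors *nearly minimax at regularity $s$* if, for some $a$, the posterior contracts at rate $(\log n)^a\varepsilon_n^*$ at every $w_0\in\mathcal B^s$.

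**Theorem 3 (Geometric criterion).** *In each of the two models, the following are equivalent.*

1. *For some $a>0$, we have $\omega_j\ge j^{-a}$ for all large $j$.*
2. *Some heat kernel prior, depending on neither $n$ nor $s$, is nearly minimax at every regularity $s>0$.*
3. *Some sequence of heat kernel priors is nearly minimax at one regularity $s$, with $s>0$ in white noise and $s\ge D/2$ in density estimation.*

*Proof.* Under 1, Proposition 4 and (8) give $\bar r_n\lesssim(\log n)^a\varepsilon_n^*$. The prior of Proposition 2 then satisfies 2, and 2 implies 3.

Under 3, Theorem 1, or Theorem 2 with (9), gives $\varepsilon_n^*\gtrsim(\log n)^{-a'}\bar r_n$ for some $a'$. By Proposition 4, $\omega_{j_n}^\gamma\gtrsim(\log n)^{-a'}$. Since $j_n\asymp\log n$ takes every large integer value, 1 follows. ∎

### 4.2 Applications

*Jacobi and ball cases.* Here $\omega_j\asymp1$. So $\varepsilon_n^*\asymp n^{-s/(2s+d)}$, and the prior of Proposition 2 is nearly minimax at every regularity.

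*Grushin case.*

**Corollary 1.** *On the Grushin torus with $k\ge2$, in both models and for every $s>0$, there are $\eta>0$ and $w_0\in\mathcal B^s$ such that no sequence of heat kernel priors gives contraction at rate $n^\eta\varepsilon_n^*$ at $w_0$.*

*Proof.* From $N_j\asymp2^{(k+1)j}$ we get $\bar r_n\asymp n^{-s/(2s+k+1)}$.

If $s\ge1/2$, (7) gives $nV_{j_n}\gtrsim2^{(2s-1)j_n}\ge1$, so $\tilde r_n\asymp\bar r_n$. If $s<1/2$, we use instead that $S_j\asymp(n4^{-j})^{-1/k}$ whenever this quantity lies between $2^{-j}$ and $1$. Balancing it with $4^{-js}$ gives $\tilde r_n\asymp n^{-s/(2+2ks)}$.

The integrand defining $r_n^2$ has the order of
$$\min\big((n|\sin x|^k)^{-s/(s+1)},\ n^{-2s/(2s+k+2)}\big).$$
Consequently
$$r_n\asymp\begin{cases}n^{-s/(2s+2)},&s<1/(k-1),\\ n^{-(s+1/2)/(2s+k+2)},&s>1/(k-1),\end{cases}$$
with an extra factor $\sqrt{\log n}$ at equality. In every case $r_n/\tilde r_n$ is bounded by a negative power of $n$. Apply Proposition 3 and Theorems 1 and 2. ∎

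*Laakso case.* One might try to repair the loss with a non-monotone function of $L$, or with a non-Gaussian prior. Call a prior on $\mathbb L^2$ *isotropic* if it is invariant under each orthogonal transformation of each eigenspace of $L$, extended by the identity. Every mixture of centred Gaussian laws whose covariances are functions of $L$ is isotropic.

**Theorem 4 (Isospectral spaces).** *Fix $b\ge2$ and $s>0$, and put $d=1+\log_2b$. The following hold on $(\mathcal M,\rho,\mu_p,L_p)$.*

1. *For uniform $p$, we have $\varepsilon_n^*\asymp n^{-s/(2s+d)}$. For any other $p$, we have $\varepsilon_n^*\lesssim r_n\asymp n^{-s/(2s+d')}$ with $1<d'<d$. Moreover $d'\to1$ as $\max_ip_i\to1$.*
2. *In white noise, for every $p$ there are $w_0\in\mathcal B^s$ and $c>0$ such that every sequence of isotropic priors $\Pi_n$ satisfies*
$$\mathbb E_{w_0}\Pi_n\big(\|w-w_0\|_2\le c\,n^{-s/(2s+d)}\mid X^{(n)}\big)\to0.$$

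In particular, the metric and the spectrum together do not determine the minimax rate.

**Remark.** The suboptimality statements concern $B^s_{\infty,\infty}$, the class used in [5] for densities. We make no such claim over the larger class $B^s_{2,\infty}$. We do not treat fixed design regression or other links. For densities with $s<D/2$, the best rate of a heat kernel prior is only located between $\tilde r_n$ and $\bar r_n$, up to logarithms.

## 5 Proofs of the lower bounds

### 5.1 White noise: proof of Theorem 1

**Step 1, the function $w_0$.** We use (6) with signs $\pm1$ at the levels $i=\ell,2\ell,\dots$ and zeros elsewhere, for a large integer $\ell\ge j_0$. The signs are chosen level by level.

Let $w^{(i)}$ be the partial sum up to level $i$. The average of $\|Q_{i-j_0}w^{(i)}\|_2^2$ over the signs of that level is at least
$$c_s^24^{-is}\sum_\xi\|Q_{i-j_0}\psi_{i\xi}\|_2^2\ge c_1^24^{-is},$$
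where $c_1$ does not depend on $\ell$. Choose signs for which this bound holds. The later levels have total supremum norm at most $2^{-is}/(2^{\ell s}-1)$, which is below $c_12^{-is}/2$ for large $\ell$. Since $\|Q_jw_0\|_2$ is non-increasing in $j$, we obtain
$$2^{-js}\lesssim\|Q_jw_0\|_2\le2^{-js}\quad\text{for all }j.$$

**Step 2, variance or bias.** Let $j=j_n$ and $K=\dim\Sigma_j\asymp n\bar r_n^2$. For a large constant $j_1$, the projection $P=Q_j-Q_{j+j_1}$ has rank $O(K)$ and satisfies $\|Pw_0\|_2\asymp\bar r_n$. Hence, for some constant $C_0\ge1$, the event $\|PX^{(n)}\|_2\le C_0\|Pw_0\|_2$ has probability tending to one. We work on this event, which does not depend on $v$.

Under the posterior, the coordinates of $w$ are independent with laws $N(a_kX_k,a_k/n)$. Here $X_k$ is the observed coordinate, and $a_k=nv_k/(1+nv_k)$ is non-increasing. Put $a_*=1/(2C_0)$.

If $a_K\ge a_*$, Anderson's inequality gives
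$$\Pi_v\big(\|w-w_0\|_2^2\le a_*K/(2n)\mid X^{(n)}\big)\le\mathbb P(\chi_K^2\le K/2).$$
If $a_K<a_*$, the component of $w$ in the direction of $Pw_0$ has posterior mean at most $\|Pw_0\|_2/2$ and variance at most $1/n$. Chebyshev's inequality gives
$$\Pi_v\big(\|w-w_0\|_2\le\|Pw_0\|_2/4\mid X^{(n)}\big)\le\frac{16}{n\|Pw_0\|_2^2}.$$
Both bounds tend to zero and are uniform in $v$.

**Step 3, sharpness.** For the stated $t$ and $n\ge3$, we have $1-a_k\le n^{-1/2}$ when $\lambda_k\le4^{j-1}$. We also have $a_k\le\exp(1-4^{-j}\lambda_k)$ for all $k$. For any $w_0\in\mathcal B^s$, the expected posterior squared loss is therefore
$$\sum_k(1-a_k)^2\langle w_0,e_k\rangle^2+\frac1n\sum_k(a_k+a_k^2)\lesssim\frac1n+4^{-js}+\frac{N_j}n\lesssim\bar r_n^2.\qquad∎$$

### 5.2 Density estimation: proof of Theorem 2

For large times, we show that the posterior charges only functions that are too smooth to approximate $w_0$. For small times, we show that it fluctuates in almost every small ball. The first part rests on the following lemma, proved in Appendix B.

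**Lemma 3.** *Fix $A,s>0$, and let $\mathcal K_j=\{e^{-4^{-j-1}L}g:\|g\|_\infty\le2^{Aj}\}$. There are $w_0\in\mathcal B^s$ and $a_0>0$ such that, for all large $j$,*
$$\inf_{v\in\mathcal K_j}\int\min(1,|v-w_0|^2)\ge j^{-a_0}4^{-js}.$$

Take this $w_0$, with $A=3D+2s+1$. Then $e^{-2}\le f_0\le e^2$. In this proof, $j$ is the least index with $S_j\ge4^{-js}$, and $\tau=4^{-j}$. We have $1/n\le S_i\lesssim2^{iD}/n$ for all $i$. Considering the indices $j-1$ and $j$, we obtain for large $n$
$$j\asymp\log n,\qquad n\lesssim2^{(D+2s)j},\qquad\tilde r_n^2\lesssim4^{-js}\le S_j.\tag{11}$$
Also $nS_j\gtrsim\min(n,2^{\beta j})$, which is at least a positive power of $n$.

Fix an arbitrary sample. Probabilities and expectations below refer to the posterior.

**Step 1, times $t>\tau$.** The log-likelihood is $\sum_iw(x_i)-n\log\int e^w$. Its derivative in the coefficient $Z_k$ is bounded in absolute value by $b_k=2n\|e_k\|_\infty$. Integration by parts gives $\mathbb EZ_k^2\le1+b_k\mathbb E|Z_k|$, and hence $\mathbb E|Z_k|\le1+b_k$.

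Write $w=e^{-\tau L/4}g$. By (5) and (11),
$$\mathbb E\|g\|_\infty\le\sum_ke^{-\tau\lambda_k/4}\|e_k\|_\infty(1+b_k)\lesssim n\tau^{-D}\lesssim2^{(A-1)j}.$$
The function $v=w-\log\int e^w+\log\int e^{w_0}$ differs from $w$ by a constant of size at most $\|g\|_\infty+1$. The semigroup preserves constants. By Markov's inequality, $v\in\mathcal K_j$ with probability $1-O(2^{-j})$. On this event,
$$h^2(f_w,f_0)=\int f_0\big(e^{(v-w_0)/2}-1\big)^2\gtrsim\int\min(1,|v-w_0|^2)\gtrsim(\log n)^{-a_0}\tilde r_n^2.$$

**Step 2, times $t\le\tau$: removing the normalization.** We use the classical multinomial–Poisson device. Let $G$ be an independent Gamma variable with shape and rate $n$. Put $\zeta=\log G-\log\int e^w$ and $u=w+\zeta$, so that $e^u=Gf_w$. A change of variables shows that the law of $(w,\zeta)$ is proportional to
$$\exp\Big(\sum_iu(x_i)-n\int e^u\Big)\,\Pi_t(dw)\,d\zeta.\tag{12}$$

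For $\xi\in\Xi_j$, define
$$g_\xi=V_j(\xi)P_\tau(\xi,\cdot),\qquad m_\xi=\min(V_j(\xi),1/n),\qquad\mathcal L_\xi(u)=\int g_\xi\big(e^{u/2}-\sqrt{f_0}\big)^2.$$
By (1)–(3), $g_\xi\ge0$ and $\sum_\xi g_\xi\lesssim1$. We claim that, for all sufficiently small $\eta>0$,
$$\mathbb P\big(\mathcal L_\xi(u)\le\eta^2m_\xi\big)\lesssim\eta.\tag{13}$$

**Step 3, proof of (13).** Abbreviate $g=g_\xi$, $V=V_j(\xi)$ and $m=m_\xi$. Put $\Delta=\sqrt{m/V}\le1$. We have $\int g=V$ and $\int g^2=V^2P_{2\tau}(\xi,\xi)\asymp V$. Cauchy–Schwarz then gives $\int g^3\gtrsim V$. Since $t\le\tau$,
$$\|g\|_{\mathbb H_t}^2=V^2P_{2\tau-t}(\xi,\xi)\le V^2P_\tau(\xi,\xi)\lesssim V.$$

Under the prior, $W^t=W'+\theta g$, where $\theta\sim N(0,\|g\|_{\mathbb H_t}^{-2})$ is independent of $W'$. Condition (12) on $(W',\zeta)$, and write $u_\theta=W'+\zeta+\theta g$. The conditional density of $\theta$ is $e^{-U(\theta)}$, with
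$$U''(\theta)=\|g\|_{\mathbb H_t}^2+n\int g^2e^{u_\theta}.$$
Let $I=\{\theta:\mathcal L_\xi(u_\theta)\le\eta^2m\}$. We bound the diameter of $I$, and then the density on $I$.

Pointwise,
$$\tfrac12f_0-(e^{u/2}-\sqrt{f_0})^2\le e^u\le2f_0+2(e^{u/2}-\sqrt{f_0})^2.$$
So for small $\eta$ and $\theta\in I$,
$$\int ge^{u_\theta}\lesssim V,\qquad\int g^3e^{u_\theta}\gtrsim V.\tag{14}$$
If $\theta<\theta'$ both belong to $I$, the triangle inequality gives
$$4\eta^2m\ge\int ge^{u_\theta}\big(e^{(\theta'-\theta)g/2}-1\big)^2\ge\frac{(\theta'-\theta)^2}4\int g^3e^{u_\theta}.$$
Thus $I$ has diameter $O(\eta\Delta)$.

Now fix $\theta\in I$. As $g$ is bounded, (14) gives $U''\lesssim nV\le\Delta^{-2}$ on $[\theta-\Delta,\theta+\Delta]$. On one half of this interval, the linear term in the Taylor expansion of $U$ at $\theta$ is non-positive. On that half, $U\le U(\theta)+C$. Since $e^{-U}$ integrates to one, $e^{-U(\theta)}\lesssim1/\Delta$. The conditional probability of $I$ is therefore $O(\eta)$, which proves (13).

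**Step 4, summation.** Apply Markov's inequality to (13). With probability $1-O(\eta)$, the indices for which $\mathcal L_\xi(u)\le\eta^2m_\xi$ carry at most half of the total weight $\sum_\xi m_\xi\asymp S_j$. On this event,
$$\|e^{u/2}-\sqrt{f_0}\|_2^2\gtrsim\sum_\xi\mathcal L_\xi(u)\gtrsim\eta^2S_j.$$
Moreover $\|e^{u/2}-\sqrt{f_w}\|_2=|\sqrt G-1|\le|G-1|$, and $\mathbb E(G-1)^2=1/n$.

Take $\eta=1/\log n$, so that $n\eta^2S_j\to\infty$. By (11), $h(f_w,f_0)\gtrsim\tilde r_n/\log n$ with probability tending to one. None of the bounds in Steps 1–4 depends on $t$ or on the sample. The theorem follows for any $a>\max(1,a_0/2)$. ∎

### 5.3 Isotropic priors: proof of Theorem 4

*Part 1.* For uniform $p$, apply Proposition 4. For general $p$, the function
$$\phi(q)=2\sum_i\big(2^{-2s-1}p_i\big)^q$$
is strictly decreasing and takes the value one at a unique $q\in(0,1)$.

For a word $a$ of length $j$, put $y(a)=2^{-(2s+1)j}\pi_j(a)$. Stop each infinite word at the first length for which $ny(a)\le1$. The stopped words form a finite complete prefix code, and on them $y(a)\asymp1/n$. The terms of $\phi(q)$ form a probability vector, so $\sum_a2^{|a|}y(a)^q=1$ over the stopped words. By Proposition 1,
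$$r_n^2\asymp\sum_a\pi_{|a|}(a)4^{-s|a|}=\sum_a2^{|a|}y(a)\asymp n^{q-1}.$$
This is the stated rate, with $d'=2sq/(1-q)$. The equation for $q$ is the one that defines the quantization dimension of a self-similar measure [12].

We have $\phi(1/(2s+1))>1$, so $d'>1$. By strict concavity, $\phi(d/(2s+d))\le1$, with equality only for uniform $p$. So $d'<d$ otherwise. Finally, for fixed $q'>1/(2s+1)$, we have $\phi(q')\to2^{1-(2s+1)q'}<1$ as $\max_ip_i\to1$. Hence $d'\to1$.

*Part 2.* Take
$$w_0(x,a)=c_0\sum_{j\ge1}2^{-js}\cos(2^j\pi x).$$
Its $j$-th term is an eigenfunction with eigenvalue $4^j\pi^2$, so $w_0\in\mathcal B^s$ for small $c_0\le1$.

If $\max S=j$, the Dirichlet points cut the circle into at least $2^{j-1}$ arcs, of length $2^{-j}$ or $2^{1-j}$. Each arc carries the eigenvalue $4^j\pi^2$. Also $\sum_{\max S=j}\dim H_S=(b-1)b^{j-1}$. The corresponding eigenspace $\mathcal H$ therefore has dimension $K\ge(2b)^{j-1}$.

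Choose the least $j\ge1$ with $n4^{-js}\le(2b)^{j-1}$, and let $P$ be the projection onto $\mathcal H$. Then
$$\|Pw_0\|_2\asymp n^{-s/(2s+d)},\qquad n\|Pw_0\|_2^2\le K.$$
The vector $Y=\sqrt nPX^{(n)}$ is $\sqrt nPw_0$ plus a standard Gaussian vector of $\mathcal H$. Its squared component along $Pw_0$ is at most $K(1+o_P(1))$. Its orthogonal part has squared norm $K(1+o_P(1))$. So, with probability tending to one, the squared cosine of the angle between $Y$ and $Pw_0$ is at most $3/4$. On this event, the projection $v$ of $w_0$ onto $\mathcal H'=\mathcal H\cap Y^\perp$ satisfies $\|v\|_2\ge\|Pw_0\|_2/2$.

The prior and the likelihood are both invariant under orthogonal transformations of $\mathcal H'$. So is the posterior law of the projection $w'$ of $w$ onto $\mathcal H'$. The inequality $\|w-w_0\|_2\le\|v\|_2/2$ forces $w'\ne0$ and $\cos^2(w',v)\ge3/4$. Given $w'\ne0$, this squared cosine has mean $1/(K-1)$. The posterior probability is thus at most $4/(3(K-1))$, which tends to zero. ∎

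## Appendix A: Localized functions

*Proof of Lemma 1.* Let $\chi$ be a smooth even probability density supported in $[-\delta,\delta]$, where $\delta\le1$ and $c_*\delta<1/2$. Put
$$F_m(u)=u^{2m}\int_{\mathbb R}\chi(t)\cos(tu)\,dt.$$
These are Schwartz functions with Fourier transforms supported in $[-\delta,\delta]$, and $F_0\ge1/2$ on $[-1,1]$. A dyadic decomposition, with (F1) and (1), gives
$$\sum_k|F_m(2^{-j}\sqrt{\lambda_k})|\,e_k(x)^2\le C_m/V_j(x),$$
with uniform convergence. So $F_m(2^{-j}\sqrt L)$ has a continuous kernel. By (F3), it vanishes when $\rho(x,y)\ge2^{-j-1}$. By Cauchy–Schwarz, it is bounded by $C'_m/V_j(x)$.

Set $\psi_{j\xi}=cV_j(\xi)F_1(2^{-j}\sqrt L)(\xi,\cdot)$, with $c$ small. It has supremum norm at most one, and it is centred because $F_1(0)=0$. The function $L^m\psi_{j\xi}$ vanishes outside the same ball and is $O(4^{jm})$. For large $j_0$, (F1) and (1) give
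$$\sum_{4^{j-j_0}<\lambda_k\le4^j}e_k(\xi)^2\gtrsim1/V_j(\xi).$$
Since $F_1\ge4^{-j_0}/2$ on $[2^{-j_0},1]$, the lower bound on $\|Q_{j-j_0}\psi_{j\xi}\|_2$ follows.

It remains to prove (6). At each level the supports are disjoint. The levels $j>i$ therefore contribute $O(2^{-is})$ in supremum norm. Choose $m$ with $2m>s$. By (F2), the sum of the levels $j\le i$ is within $C4^{-im}\sum_{j\le i}2^{(2m-s)j}\lesssim2^{-is}$ of $\Sigma_i$. ∎

*Proof of Lemma 2.* We follow the Neumann series construction of [7, Section 5]. Let $H=\Phi(2^{-j}\sqrt L)$, with $\Phi$ as in (F2) and equal to one on $[-1,1]$. Partition $\mathcal M$ into cells $A_\xi\subset B(\xi,\kappa2^{-j})$, for $\xi\in\Lambda_j$. Put $Sg=\sum_\xi g(\xi)\mathbf 1_{A_\xi}$ and $E=(I-S)H$.

For each $\xi$, consider the norm $\sup_x(1+2^j\rho(x,\xi))^{3D+1}|g(x)|$ on bounded measurable functions. By (F2), the operator $H$ is bounded for this norm, uniformly in $j$ and $\xi$. Likewise $E$ has norm at most $C\kappa^\alpha$, which is at most $1/2$ for small $\kappa$. So $\varphi_{j\xi}=H(I-E)^{-1}\mathbf 1_{A_\xi}$ has the required decay. For $g\in\Sigma_j$, we have $Hg=g$ and $(I-E)g=Sg$. Hence $g=H(I-E)^{-1}Sg$. ∎

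## Appendix B: Local entropy and the proof of Lemma 3

The entropy of $\mathcal K_j$ over the whole space may be dominated by a set of very small measure. We therefore work in one ball at a time. Fix a large $j$ and a point $\xi\in\Xi_j$. Put $B=B(\xi,2^{1-j})$ and $\varepsilon=4^{-js}$, and let $\|\cdot\|_B$ be the norm of $\mathbb L^2(B,\mu/\mu(B))$.

**Step 1, entropy in a ball.** We show that $\mathcal K_j$ has a $3\varepsilon$-net for $\|\cdot\|_B$ whose cardinality has logarithm $O(j^{1+3D/2})$.

Let $t'=4^{-j-1}/j$ and $H=e^{-t'L}$. The elements of $\mathcal K_j$ are the functions $H^jg$ with $\|g\|_\infty\le2^{Aj}$. For a large constant $C_1$, put
$$B^*=B\big(\xi,(2+C_1j)2^{-j}\big),\qquad H_*=\mathbf 1_{B^*}H\mathbf 1_{B^*}.$$
By (3) and doubling, a step of the Markov chain with kernel $P_{t'}$ has length at least $C_12^{-j}$ with probability at most $Ce^{-cC_1^2j}$. A chain started in $B$ needs such a step in order to leave $B^*$ within $j$ moves. Hence, on $B$,
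$$|H^jg-H_*^jg|\le Cje^{-cC_1^2j}2^{Aj}\le\varepsilon.$$

The operator $H_*$ is self-adjoint and nonnegative. For $x\in B^*$, doubling gives $\mu(B^*)\lesssim j^{3D/2}V(x,\sqrt{t'})$. Therefore
$$\operatorname{Tr}H_*=\int_{B^*}P_{t'}(x,x)\,d\mu(x)\lesssim j^{3D/2}.$$
For a fixed $\vartheta>0$, the eigenfunctions of $H_*$ with eigenvalue above $\vartheta$ span a space $E$ of dimension $O(j^{3D/2})$. The $\mathbb L^2(\mu)$ distance from $H_*^jg$ to $E$ is at most $\vartheta^j2^{Aj}$. Since $\mu(B)\gtrsim2^{-jD}$, this is at most $\varepsilon\sqrt{\mu(B)}$ if the constant $\vartheta$ is small enough.

Thus, for $\|\cdot\|_B$, the set $\mathcal K_j$ lies within $2\varepsilon$ of a ball of radius $2^{Aj}+2\varepsilon$ in a space of dimension $O(j^{3D/2})$. The volumetric bound gives the net.

**Step 2, random signs.** Define $w_0$ by (6), with independent symmetric signs at all levels. Put $b_0=(2+3D/2)/\beta$ and $i=j+\lceil b_0\log_2j\rceil$.

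Consider the points $\zeta\in\Xi_i$ with $B(\zeta,2^{-i})\subset B$. Their balls cover $B(\xi,2^{-j})$, so by (1),
$$\sum_\zeta V_i(\zeta)\asymp\mu(B),\qquad\max_\zeta V_i(\zeta)\lesssim j^{-2-3D/2}\mu(B).$$
Fix an element $v$ of the net, and condition on the signs at all levels other than $i$. The variables
$$Y_\zeta=\int_{B(\zeta,2^{-i-1})}\min\big(4^{-is},|v-w_0|^2\big)$$
are then independent, with values in $[0,4^{-is}V_i(\zeta)]$. Since $\max(|y+z|,|y-z|)\ge|z|$ for real $y$ and $z$,
$$\mathbb EY_\zeta\ge\tfrac12c_s^24^{-is}\|\psi_{i\zeta}\|_2^2\gtrsim4^{-is}V_i(\zeta).$$
Hoeffding's inequality shows that, for some constant $c_2>0$,
$$\int_B\min(1,|v-w_0|^2)\ge c_24^{-is}\mu(B),\tag{15}$$
except with probability $\exp(-cj^{2+3D/2})$.

These probabilities remain summable in $j$ after a union bound over the net and over the $O(2^{jD})$ points $\xi$. By Borel–Cantelli, we can fix the signs so that (15) holds for all large $j$, all $\xi$ and all net points.

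The map $v\mapsto\|\min(1,|v-w_0|)\|_B$ is $1$-Lipschitz, and $\varepsilon=o(2^{-is})$. So (15) extends to every $v\in\mathcal K_j$, with a smaller constant. The balls $B$ cover $\mathcal M$ with bounded overlap. Summing over them proves the lemma for any $a_0>2sb_0$. ∎

## Appendix C: Laakso spaces

We prove Proposition 1. Write $p_*=\min_ip_i$ and $\pi_0=1$.

**Step 1, the space and its balls.** The union of admissible arcs for $(z,z')$ and $(z',z'')$ is admissible for $(z,z'')$. This gives the triangle inequality. Consecutive points of $\mathcal D_j$ are $2^{1-j}$ apart, so $\rho$ is continuous for the product topology. Hence $\mathcal M$ is compact. Two circles $\mathbb T\times\{a\}$ whose addresses differ in one digit intersect in $\mathcal M$. The addresses that differ from a given one in finitely many digits thus give a dense connected subset, and $\mathcal M$ is connected. The identifications affect only a null set.

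Let $r\le1$ and $2^{-J}\le r<2^{1-J}$. The ball $B((x,a),r)$ contains every $(x',a')$ with $|x-x'|\le2^{-J-2}$ whose first $J+1$ digits agree with those of $a$.

Conversely, every point of this ball has $|x-x'|<r$. Its digit of level $j\le J$ can differ from $a_j$ only if $\mathcal D_j$ meets $(x-r,x+r)$. The sets $\mathcal D_1,\dots,\mathcal D_J$ are disjoint subsets of $2^{-J}\mathbb Z$, so this happens for at most four levels. Therefore
$$V((x,a),r)\asymp r\,\pi_J(a),\tag{16}$$
and $\mu_p$ is doubling.

**Step 2, the Gaussian bound.** Let $t\le1$ and $2^{-J}\le\sqrt t<2^{1-J}$. For each lift $y\in x'+\mathbb Z$, consider the Brownian bridge from $x$ to $y$ in time $t$, for the generator $\partial_x^2$. Let $R$ be the length of its range. Let $\mathcal U$ be the set of levels $j$ for which its projection to $\mathbb T$ avoids $\mathcal D_j$.

The bridge is a linear function plus $\sqrt{2t}$ times a standard bridge. Let $M$ be the supremum of the absolute value of that standard bridge. Then
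$$\sqrt{2t}\,M\le R\le|x-y|+2\sqrt{2t}\,M.$$
If $j\in\mathcal U$, then $R<2^{1-j}$, so $j<J+1+\log_2(1/M)$. The variable $M$ has Kolmogorov's distribution, for which $\mathbb P(M>u)\le2e^{-2u^2}$ and $\mathbb P(M<u)\le Ce^{-c/u^2}$. In particular, $\mathbb E[e^{M^2}(1+1/M)^\sigma]<\infty$ for every $\sigma$.

The projection onto $H_S$ has kernel $\prod_{j\in S}(\mathbf 1_{a_j=a'_j}/p_{a_j}-1)$. The Dirichlet heat kernel on that summand is obtained by keeping the bridges with $S\subset\mathcal U$. Summing over $S$ gives
$$P_t(z,z')=\sum_{y\in x'+\mathbb Z}\frac{e^{-(x-y)^2/4t}}{\sqrt{4\pi t}}\ \mathbb E\prod_{j\in\mathcal U}\frac{\mathbf 1_{a_j=a'_j}}{p_{a_j}}.$$
The interchange of sum and expectation is justified because $(2/p_*)^{|\mathcal U|}$ is integrable, uniformly in $y$. The kernel is nonnegative, and it is Markov because $L_p1=0$.

The product is at most $C\pi_J(a)^{-1}(1+1/M)^\sigma$, with $\sigma=\log_2(1/p_*)$. It vanishes unless the projected range is admissible, which requires $\rho(z,z')\le R$. Moreover
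$$\mathbf 1_{\rho\le R}\le e^{(R^2-\rho^2)/16t}\le e^{-\rho^2/16t}\,e^{(x-y)^2/8t}\,e^{M^2}.$$
Taking expectations, summing over $y$ and using (16), we get
$$P_t(z,z')\lesssim e^{-\rho(z,z')^2/16t}/V(z,\sqrt t).$$
The geometric mean of this bound and the symmetric one is (3).

**Step 3, the Hölder bound.** Let $\Theta(z)=(e^{-t\lambda_k/2}e_k(z))_k\in\ell^2$, so that $P_t(z,z')=\langle\Theta(z),\Theta(z')\rangle$. Choose as eigenfunctions the products of a Dirichlet sine on one arc with an element of an orthonormal basis of $H_S$. For $S=\emptyset$, use the Fourier basis.

These functions are well defined on $\mathcal M$. Indeed, above $\mathcal D_j$ they vanish if $j\in S$, and they do not depend on $a_j$ otherwise.

When $\max S=m$, the arcs have length $2^{-m}$ or $2^{1-m}$. The diagonal values of the projection kernels onto $H_S$, summed over $S\subset\{1,\dots,m\}$, equal $1/\pi_m(a)$. So, for non-dyadic $x$,
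$$\|\partial_x\Theta(x,a)\|^2\lesssim\sum_{m\ge0}\frac{2^m}{\pi_m(a)}\sum_{i\ge1}(i2^m)^2e^{-t(i2^m)^2}\lesssim t^{-3/2}\sum_{m\ge0}\frac{e^{-t4^m/2}}{\pi_m(a)}\lesssim\frac1{t\,V((x,a),\sqrt t)}.$$

Suppose that $\rho(z',z'')\le\sqrt t$ and that the two addresses differ in finitely many digits. Travel from $z'$ to $z''$ along a shortest admissible arc, changing each differing digit at a point of the corresponding $\mathcal D_j$. This path has length at most $3\rho(z',z'')$ and stays within $\sqrt t$ of $z'$. The map $\Theta$ does not jump when a digit changes. Hence
$$\|\Theta(z')-\Theta(z'')\|\lesssim\frac{\rho(z',z'')}{\sqrt t}\,V(z',\sqrt t)^{-1/2}.$$
For general addresses, replace the digits of $z''$ beyond level $m$ by those of $z'$. This does not increase the distance. Letting $m\to\infty$, Fatou's lemma gives the same bound.

By Cauchy–Schwarz and (3),
$$|P_t(z,z')-P_t(z,z'')|\lesssim\frac{\rho(z',z'')}{\sqrt t}\big(V(z,\sqrt t)V(z',\sqrt t)\big)^{-1/2}.$$
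The same difference also obeys the Gaussian bound (3) at $(z,z')$, with a smaller constant $c$. The geometric mean of the two bounds is (4) with $\alpha=1/2$. ∎
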